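# The number of inexact line searches needed to find the minimum of a quadratic function

Claude

*Autonomous unpublished manuscript*

Conjugate direction methods minimize a positive definite quadratic in $n$ variables by $O(n^2)$ exact line searches. Here each search may err, in any way, by a fraction $\eta\le\frac12$ of the correct step. Given a bound $\kappa$ on the condition number, the number of searches needed to multiply the error in the function by at most $\varepsilon$ is shown to be, within constant factors,

$$n^2+\frac{n^2\log\kappa+n\log(1/\varepsilon)}{\log(1/\eta)},$$

provided that $n$ is large, $\varepsilon\le n^{-3}$, and $\kappa$ exceeds a fixed power of $n$. The upper bound is attained by a deterministic procedure, and the lower bound holds for all randomized methods. For fixed $\eta$, and under the same conditions on $n$ and $\varepsilon$, matching bounds are also given in terms of Powell's determinant of directions, when it is at most one half of its greatest value.

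## 1. Introduction

Powell (1964) showed how the minimum of

$$f(x)=\tfrac12x^TAx+b^Tx+\text{constant},$$

where $A$ is positive definite, may be found without derivatives in $n$ iterations of $n+1$ line searches. His directions can become dependent, and this defect was repaired by Zangwill (1967). The earlier method of Smith (1962) needs $n(n+1)/2$ searches, and the ideas were developed by Brent (1973), Nazareth (1976), and Coope and Price (2000). Powell also proposed that directions, scaled to have unit curvature, should be judged by their determinant. For the co-ordinate directions the ratio of this determinant to its greatest possible value is

$$\Delta=\{\det A/(A_{11}A_{22}\cdots A_{nn})\}^{1/2}.$$

The termination theorem requires exact searches, although Powell's own program accepts an error of 3%. The purpose of this paper is to find what replaces the theorem when that hypothesis is removed. Let $n\ge2$, and let

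$$s(p,\xi)=-\xi^T\nabla f(p)/\xi^TA\xi$$

be the step to the minimum on the line $p+\lambda\xi$. A *search* returns only a number $\hat s$ such that

$$|\hat s-s(p,\xi)|\le\eta\,|s(p,\xi)|,\qquad 0<\eta\le\tfrac12. \tag{1}$$

The errors may depend in any way on $f$ and on the previous searches. A method is given $\eta$ and a bound $\kappa$ on the condition number of $A$. It may search along any lines, and its own arithmetic is exact. Writing $x^*$ for the minimizer and $f^*=f(x^*)$, it has to find $x$ such that

$$f(x)-f^*\le\varepsilon\{f(0)-f^*\},\qquad 0<\varepsilon<1. \tag{2}$$

Relative errors are allowed in the random pursuit method of Stich, Müller and Gärtner (2013), but its bound is of order $n\kappa\log(1/\varepsilon)$. Their variable metric version (2016) learns $A$ from function values. The closest lower bound is that of Dorn *et al.* (2026), who prove that of order $n^2$ exact function values are needed on sufficiently ill-conditioned quadratics. A bound for exact values cannot be of higher order, because $(n+1)(n+2)/2$ values determine $f$. The lower bound for comparisons of function values that is recorded by Richtárik and Mahran (2026) also stops at order $n^2$.

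Two procedures will be described. The first achieves (2) in

$$O\!\left(n\log\frac{n}{\Delta\varepsilon}\right) \tag{3}$$

searches, however large $\kappa$ is. The second achieves it in

$$O\!\left(n^2+\frac{n^2\log(n\kappa)+n\log(1/\varepsilon)}{\log(1/\eta)}\right) \tag{4}$$

searches. Suppose now that $n$ is large and $\varepsilon\le n^{-3}$. It will be proved that (3) is best possible for fixed $\eta$ and $\Delta\le\frac12$, and that (4) is best possible for every $\eta\le\frac12$ when $\kappa$ exceeds a fixed power of $n$. The main work lies in the term $n^2\log\kappa$. It shows that, for any fixed positive $\eta$, no method keeps the count $O(n^2)$ on all quadratics.

Section 2 explains what can be measured by inexact searches. The first procedure is defined in Section 3 and analysed in Section 4, and the second is treated in Section 5. The lower bounds occupy Sections 6 and 7, and the scope of the results is discussed in Section 8. Logarithms are natural. The letters $c$, $C$ and $n_0$, and the constants implied by $O$, denote positive absolute constants.

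## 2. How slopes and curvatures are obtained

The steps are unchanged if $f$ is multiplied by a positive number, so in Sections 2 to 5 it is supposed that $A_{11}=1$. Then $\kappa^{-1}I\preceq A\preceq\kappa I$. Write $\chi(\xi)=\xi^TA\xi$ for the curvature along $\xi$.

**Lemma 1.** *Let $0<\zeta\le1/100$. Any curvature $\chi(\xi)$, and any slope $\xi^T\nabla f(p)$, can be estimated with relative error at most $\zeta$ by $7\lceil\log(10/\zeta)/\log(1/\eta)\rceil$ searches.*

*Proof.* Put $\gamma=\zeta/10$. If a search is repeated from the point it has reached, the error in the total step is multiplied by at most $\eta$. It is therefore enough to use seven steps, each with relative error at most $\gamma$.

Define $r(\xi,y)=\xi^TAy/\chi(\xi)$. The identity behind Powell's use of parallel lines is

$$s(hy,\xi)=s(0,\xi)-h\,r(\xi,y).$$

One step gives an upper bound on $|s(0,\xi)|$. A second, with $h$ large enough, then gives $r(\xi,y)$ with error at most $\gamma|r(\xi,y)|+\tau$, for any prescribed $\tau>0$.

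Take $|\xi|=1$, and let $e_1$ be the first co-ordinate vector. Put

$$t=\gamma/\sqrt\kappa,\qquad \tau=\gamma t/(4\kappa),\qquad e^\pm=e_1\pm t\xi .$$

Since $\sqrt\chi$ is a norm, $|\sqrt{\chi(e^\pm)}-1|\le\gamma$. Also $r(\xi,e^\pm)=r(\xi,e_1)\pm t$, so one of these two numbers has modulus at least $t$. Estimate both, and let $e$ be the vector whose estimate has the larger modulus. Then $|r(\xi,e)|\ge t/2$, and

$$r(e,\xi)=r(\xi,e)\,\chi(\xi)/\chi(e)$$

has modulus at least $t/(4\kappa)$. Estimate this number too. The estimates of $r(e,\xi)$ and $r(\xi,e)$ have relative errors at most $2\gamma$, so their quotient gives $\chi(\xi)$ with relative error at most $7\gamma$. A seventh step gives the slope, $-s(p,\xi)\chi(\xi)$, with relative error at most $9\gamma$. ∎

## 3. How the directions are revised

The first procedure keeps a point $p$ and $n$ directions, which are the columns of a matrix $\Xi$. All estimates are made by Lemma 1 with $\zeta=1/100$. Initially $p=0$, and the directions are the co-ordinate vectors, each divided by the square root of its estimated curvature. An iteration consists of the following steps.

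(i) Estimate the slopes at $p$ along the $n$ directions, obtaining a vector $\hat g$. If $\hat g=0$, stop, for then $p=x^*$.

(ii) Put $p'=p-\Xi\hat g$, and estimate the slopes at $p'$, obtaining $\hat g'$.

(iii) If $|\hat g'|\le\frac12|\hat g|$, replace $p$ by $p'$ and end the iteration.

(iv) Otherwise put $u=\hat g/|\hat g|$ and $w=\hat g'/|\hat g'|$. Estimate the curvature along $\Xi z$ for the two vectors $z=(u\pm w)/|u\pm w|$, omitting one if it is undefined. Choose the $z$ whose estimate $\hat\chi$ is further from 1.

(v) Leave $p$ unchanged, and replace $\Xi$ by $\Xi\{I+(\hat\chi^{-1/2}-1)zz^T\}$.

Step (v) is a space dilation in the sense of Shor (1970). The principle that an unsuccessful step should improve the metric is also used, with exact gradients, by Jiang, Jin and Mokhtari (2023).

## 4. Proof that the determinant governs the convergence

**Theorem 1.** *After $50\log(1/\Delta)+\log(4n/\varepsilon)$ or more iterations, the point $p$ satisfies (2). The initial scaling and each iteration use $O(n)$ searches, so the bound (3) holds.*

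*Proof.* Write $G=\Xi^TA\Xi$ and $g=\Xi^T\nabla f(p)$, so that $f(p)-f^*=\frac12g^TG^{-1}g$. The directions will be judged by the trace and determinant function of Byrd and Nocedal (1989). It is applied to a matrix slightly different from $A$, so that the errors of the initial scaling do not add up.

Let $\bar A$ be $A$ scaled symmetrically to have unit diagonal. Its trace is $n$ and its determinant is $\Delta^2$. Initially $G=D^{1/2}\bar AD^{1/2}$, where $D$ is diagonal with elements in $[1/1.01,\,1/0.99]$. By the minimax principle, the ratios of the ordered eigenvalues of $G$ to those of $\bar A$ lie in the same interval. Define a fixed matrix $A^\circ$ by requiring that, initially, $G^\circ=\Xi^TA^\circ\Xi$ has the eigenvectors of $G$ and the corresponding eigenvalues of $\bar A$. Then $0.99A\preceq A^\circ\preceq1.01A$. The quantity

$$\psi=\operatorname{tr}G^\circ-n-\log\det G^\circ$$

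is the sum of the non-negative terms $\lambda-1-\log\lambda$ over the eigenvalues of $G^\circ$. Its initial value is $2\log(1/\Delta)$.

Consider an iteration that reaches (iv). The true slopes at $p'$ are $g'=g-G\hat g$, so

$$(I-G)\hat g=\hat g'+(g'-\hat g')+(\hat g-g).$$

The last two terms have lengths at most $|\hat g'|/99$ and $|\hat g|/99$. As $|\hat g'|>\frac12|\hat g|$, it follows that $w^T(I-G)u\ge0.48$. Now

$$4w^T(I-G)u=(u+w)^T(I-G)(u+w)-(u-w)^T(I-G)(u-w),$$

and $|u+w|^2+|u-w|^2=4$. Hence one of the two vectors $z$ has $|z^TGz-1|\ge0.48$, and the chosen estimate satisfies $|\hat\chi-1|\ge0.46$.

For the chosen vector, $z^TG^\circ z=\vartheta\hat\chi$ with $0.98\le\vartheta\le1.03$. Step (v) adds $(1/\hat\chi-1)z^TG^\circ z$ to the trace of $G^\circ$, and divides its determinant by $\hat\chi$. It therefore reduces $\psi$ by

$$\vartheta(\hat\chi-1)-\log\hat\chi .$$

The ratio $(\hat\chi-1)/\log\hat\chi$ exceeds $1.21$ if $\hat\chi\ge1.46$, and is less than $0.75$ if $\hat\chi\le0.54$. In both cases the reduction is at least $\frac16|\log\hat\chi|$, and $|\log\hat\chi|>\frac13$. Summing over these iterations,

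$$\sum|\log\hat\chi|\le12\log(1/\Delta), \tag{5}$$

and there are at most $36\log(1/\Delta)$ of them.

Step (v) multiplies $|g|$ by at most $\max(1,\hat\chi^{-1/2})$, and by (5) the product of all these factors is at most $\Delta^{-6}$. An iteration that ends at (iii) multiplies $|g|$ by at most $0.52<e^{-1/2}$. Because $\psi$ never increases, the eigenvalues of $G^\circ$ are always at least $\Delta^2/e$, so those of $G$ are at least $\Delta^2/3$. Initially the eigenvalues of $G$ are at most $n/0.99$. Thus, when $S$ iterations have ended at (iii),

$$f(p)-f^*\le4n\Delta^{-14}e^{-S}\{f(0)-f^*\}.$$

After the stated number of iterations $S\ge14\log(1/\Delta)+\log(4n/\varepsilon)$, which gives (2). ∎

## 5. Making use of accurate searches

The bound of Theorem 1 does not improve as $\eta$ decreases. The second procedure gains from accuracy by revising all the directions together. It resembles the shifted orthogonalization of Fukaya *et al.* (2020), followed by iterative refinement.

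Lemma 1 is now used with $\zeta=\min(\eta,n^{-2},10^{-6})$. Put $\beta=3n\zeta$, and note that $5\beta\le\zeta^{1/4}$. Start from $p=0$ and $\Xi=\kappa^{-1/2}I$, and denote the columns of $\Xi$ by $\xi_i$.

(i) Estimate the curvatures along the vectors $\xi_i$ and $\xi_i+\xi_j$, $i<j$, and form from them a symmetric estimate $\hat G$ of $G=\Xi^TA\Xi$. Replace $\Xi$ by $\Xi(\hat G+\beta I)^{-1/2}$. Do this $J$ times, where $J$ is the least integer such that $(2\beta)^J\kappa^2\le\beta$.

(ii) Estimate the vector $g$ of slopes at $p$, and replace $p$ by $p-\Xi\hat g$. Do this $S$ times, where $S$ is the least integer such that $2(5\beta)^{2S}\le\varepsilon$.

**Theorem 2.** *The final point satisfies (2), and the number of searches is bounded by (4).*

*Proof.* Suppose that $m^{-1}I\preceq G\preceq I$, which is true initially with $m=\kappa^2$. Since $\chi(\xi_i)\le1$ and $\chi(\xi_i+\xi_j)\le4$, each element of $\hat G$ is in error by at most $3\zeta$. Hence $\|\hat G-G\|\le\beta$, and

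$$G\preceq\hat G+\beta I\preceq(1+2\beta m)G .$$

The supposition therefore holds after the revision, with $1+2\beta m$ in place of $m$. After $J$ revisions

$$m\le(1-2\beta)^{-1}+\beta\le1+4\beta .$$

In (ii) the vector $g$ becomes $(I-G)g-G(\hat g-g)$, whose length is at most $5\beta|g|$. Throughout this stage $\frac12|g|^2\le f(p)-f^*\le|g|^2$, so (2) follows.

The number of estimates is

$$O(n^2J+nS)=O\!\left(n^2+\frac{n^2\log\kappa+n\log(1/\varepsilon)}{\log(1/\zeta)}\right).$$

Each needs $O(\log(1/\zeta)/\log(1/\eta))$ searches, and $\log(1/\zeta)=O(\log(n/\eta))$. This gives (4). ∎

Exact termination can be kept as well, by making Smith's $n(n+1)/2$ searches first and moving the origin to the result. They find $x^*$ if they are exact. Under (1) they do no harm, because each of Smith's approximations is reached by a search from the preceding one, and such a search cannot increase $f$.

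## 6. Proof that the first bound cannot be improved

In this section and the next a method may be randomized. Its choices are Borel functions of a random seed and the previous answers, and its number of searches is fixed in advance. It *succeeds* on a class of functions if it attains the required accuracy with probability at least $\frac34$, for each function in the class and each admissible Borel rule for the errors. All the functions used will have $f(0)=0$.

It is convenient to allow more than searches. A *measurement* returns, with relative error at most $\omega\le\frac12$, any chosen linear combination of three values of $f$. The slope and the curvature along a line are such combinations. Hence a search can be replaced by two measurements with $\omega=\eta/3$.

Call the numbers $\alpha=\pm(1+\omega/4)^j$, $j\in\mathbb Z$, *symbols*, and put

$$I_\alpha=\{X:|X-\alpha|\le\tfrac12\omega|\alpha|\}.$$

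If the true value of a measurement lies in $I_\alpha$, then $\alpha$ is an admissible answer. Rounding a non-zero number $X$ towards zero gives a symbol with $|X-\alpha|\le\frac14\omega|\alpha|$.

There are infinitely many symbols, so the possible answers cannot simply be counted. The following lemma takes the place of a count.

**Lemma 2.** *Let $X$ be a non-constant affine function on a convex body, and let $Q_\alpha$ be the fraction of its volume on which $X\in I_\alpha$. There is an absolute constant $C_0\ge1$ such that*

$$\sum_\alpha Q_\alpha^\theta\le\frac{C_0}{\theta\omega}\qquad(0<\theta\le1).$$

*Proof.* By the Brunn–Minkowski inequality, $X$ has a log-concave density under the uniform distribution. Let $\varsigma$ be its standard deviation. Such a density is at most $1/\varsigma$, and the probability of a deviation from the mean exceeding $t\varsigma$ is at most $e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

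Consider the dyadic intervals $\pm[2^j,2^{j+1})$. Those of length at most $\varsigma$ have probabilities bounded, for each sign, by $1,\frac12,\frac14,\dots$. Among the longer ones, apart from one that may contain the mean, the $i$th on either side of the mean has probability at most $e^{2-i}$. So the $\theta$th powers of all these probabilities have sum $O(1/\theta)$.

Each $I_\alpha$ is covered by two dyadic intervals, and each dyadic interval meets $O(1/\omega)$ of the $I_\alpha$. The result follows from $(a+b)^\theta\le a^\theta+b^\theta$. ∎

**Theorem 3.** *Let $n\ge n_0$, $\varepsilon\le n^{-3}$ and $0<\sigma\le1$. A method that succeeds in achieving (2) on all quadratics with $\Delta^2\ge\sigma/3$ and condition number at most $16/\sigma$ makes at least*

$$c\,n\,\frac{\log(1/(\sigma\varepsilon))}{\log(1/\eta)}$$

*searches.*

*Proof.* Write $x=(u,x_n)$, and take

$$f(x)=\tfrac12|u|^2-x_nv^Tu+\tfrac12wx_n^2-\sigma x_n,\qquad w=|v|^2+\sigma',$$

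where $v$ is uniform in the unit ball of $\mathbb R^{n-1}$ and, independently, $\sigma'$ is uniform in $[\sigma,2\sigma]$. The eigenvalues of $A$ lie in $[\sigma/4,4]$, and $\Delta^2=\sigma'/w\ge\sigma/3$. Moreover

$$f(x)-f^*=\tfrac12|u-x_nv|^2+\tfrac12\sigma'(x_n-\sigma/\sigma')^2 .$$

Hence (2) implies $x_n\ge\frac14$ and $|v-u/x_n|\le4\sqrt{\varepsilon\sigma}$.

The pair $(v,w)$ lies in the cylinder $|v|\le1$, $0\le w\le3$, and its density is at most $3/\sigma$ times the uniform density there. Any one output can satisfy (2) on at most a fraction $(16\varepsilon\sigma)^{(n-1)/2}$ of the cylinder.

Fix the seed. Each measurement is an affine function of $(v,w)$. Answer it exactly if it is constant or its value is zero, and otherwise by rounding. A non-constant measurement vanishes with probability zero. A sequence $\tau$ of $T$ answers confines $(v,w)$ to the convex part of the cylinder that is defined by the intervals $I_\alpha$. If $Q(\tau)$ is the relative volume of this part, repeated use of Lemma 2 gives $\sum_\tau Q(\tau)^{1/2}\le(2C_0/\omega)^T$.

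The probability of achieving (2) is therefore at most

$$\frac3\sigma\sum_\tau\min\{Q(\tau),(16\varepsilon\sigma)^{(n-1)/2}\}\le\frac3\sigma(16\varepsilon\sigma)^{(n-1)/4}\Big(\frac{2C_0}\omega\Big)^T .$$

For large $n$ this is at most $(\varepsilon\sigma)^{n/8}(2C_0/\omega)^T$. After averaging over the seed it must be at least $\frac34$, which gives the bound. ∎

Taking $\sigma=3\Delta_0^2$ shows that, for fixed $\eta$, the bound (3) is of the right order for the quadratics with $\Delta\ge\Delta_0$. This holds whenever $\Delta_0\le\frac12$, $\kappa\ge6/\Delta_0^2$, $n\ge n_0$ and $\varepsilon\le n^{-3}$.

## 7. Proof that the second bound cannot be improved

**Theorem 4.** *Let $n\ge n_0$, $\kappa\ge n^C$, $\varepsilon\le n^{-3}$ and $0<\eta\le\frac12$. A method that succeeds in achieving (2) on all quadratics with condition number at most $\kappa$ makes at least*

$$c\left(n^2+\frac{n^2\log\kappa+n\log(1/\varepsilon)}{\log(1/\eta)}\right)$$

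*searches.*

The argument of Section 6 counts only the digits of the output, which has $n$ components, so a different one is needed for the term $n^2\log\kappa$. It uses the following result, which is Corollary 2.4 of Dorn *et al.* (2026) with their parameters specialized.

> **(D)** Let $0<\mu\le1/32$. Suppose that a randomized Borel algorithm uses a fixed number of exact function values. Suppose also that, for every quadratic $q$ on $\mathbb R^m$ with $\mu I\preceq\nabla^2q\preceq I$ and minimizer in the unit ball, it finds with probability at least $\frac23$ a point at which $q-q^*\le\mu$. Then it uses at least $m\min(m,\mu^{-1/2})/4096$ values.

A small multiple of such a $q$ will be added to a random singular quadratic form. Most measurements can then be answered without evaluating $q$. The remainder are so hard to find that a fast method would contradict (D).

Identify a quadratic that vanishes at the origin with the pair $(A,b)$, and give the space $\mathcal Q$ of these pairs the Euclidean norm $(\|A\|_F^2+|b|^2)^{1/2}$. Its dimension is at most $n^2$, and the true value of a measurement is a scalar product $\ell\cdot f$ in $\mathcal Q$. Put

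$$k=\lfloor n/2\rfloor,\qquad r_0=\lfloor n^2/10^5\rfloor,\qquad W=(\Gamma\Gamma^T,0),$$

where $\Gamma$ is an $n\times k$ matrix of independent standard normal variables. Although $W$ is singular, many of its components cannot be predicted together.

**Lemma 3.** *There is an absolute constant $0<c_1\le1$ with the following property. If $n\ge n_0$, $0<\delta\le n^{-20}$, $V\in\mathcal Q$, and $P$ is the orthogonal projection on a subspace of $\mathcal Q$ of dimension $r_0$, then*

$$\Pr\{|P(W-V)|\le\delta\}\le\delta^{c_1n^2}.$$

*Proof.* Replace the subspace by its intersection with $\{b=0\}$. This can only increase the probability, and leaves a dimension $r\ge r_0-n$. Let $Y$ be a standard normal vector in this space of symmetric matrices, with eigenvalues $\lambda_j$. Following the characteristic function method of Esseen (1966), the probability is at most

$$\begin{aligned}
e^{1/2}\,\mathbb E\exp\{-|P(W-V)|^2/(2\delta^2)\}
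&=e^{1/2}\,\mathbb E_Y\mathbb E_W\,e^{iY\cdot(W-V)/\delta}\\
&\le2\,\mathbb E_Y\prod_{j=1}^n(1+4\lambda_j^2/\delta^2)^{-k/4}.
\end{aligned}\tag{6}$$

The last step uses the fact that, given $Y$, the product $Y\cdot W$ is a sum of independent chi-squared variables with $k$ degrees of freedom and weights $\lambda_j$.

Put $d=\lfloor r/(24n)\rfloor$. If at least $d$ eigenvalues have modulus $\sqrt\delta$ or more, the product in (6) is at most $\delta^{dk/4}$. Also

$$\Pr\{|Y|>\delta^{-1/2}\}\le2^{r/2}e^{-1/(4\delta)}\le\delta^{n^2}.$$

In the remaining case, let the columns of $U$ be orthonormal eigenvectors for the $d$ eigenvalues of largest modulus. Then $Y$ is within $\sqrt{n\delta}$ of $U(YU)^T$, and the elements of $U$ and $YU$ have modulus at most $\delta^{-1/2}$. Round these elements towards zero to multiples of $\delta$. This shows that $Y$ is within $3n^2\sqrt\delta\le\delta^{1/3}$ of one of at most $(3\delta^{-3/2})^{2nd}\le\delta^{-4nd}$ fixed matrices. A ball of radius $\delta^{1/3}$ has probability at most $\delta^{r/3}$, so this case has probability at most $\delta^{r/6}$.

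Thus (6) is at most $2(\delta^{dk/4}+\delta^{n^2}+\delta^{r/6})$, and each exponent is at least a constant multiple of $n^2$. ∎

**Lemma 4.** *Let $n\ge n_0$ and $0<\sigma\le(\omega/n)^{C_1}$, where $C_1$ is a sufficiently large absolute constant. Suppose that a method making $T$ measurements succeeds in achieving $f(x)-f^*\le\sigma n^{-3}$ on all quadratics such that*

$$\sigma n^{-10}I\preceq A\preceq2n^2I,\qquad|x^*|\le3n^3,\qquad f(0)-f^*\le\sigma. \tag{7}$$

*Then $T\ge c\,n^2\log(1/\sigma)/\log(1/\omega)$.*

*Proof.* Assume that $T$ is less than this bound, with $c$ to be chosen. An algorithm will be constructed that contradicts (D) for $m=n-k$ and $\mu=n^{-2}$. Let $q$ be any quadratic of the class in (D). At the cost of one value, it may be supposed that $q(0)=0$.

*The function.* Write $x=(u,v)$ with $u\in\mathbb R^m$, and regard $q(u)$ as an element of $\mathcal Q$. The algorithm draws $\Gamma$, and an independent normal vector $Z\in\mathcal Q$ whose orthonormal co-ordinates are independent, with mean zero and standard deviation $n^{-22}$. It applies the given method to

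$$f=W+\sigma(q+Z).$$

Let $\Gamma_v$ consist of the last $k$ rows of $\Gamma$, and let $\mathcal E$ be the event

$$\|\Gamma\|_F\le n,\qquad\|\Gamma_v^{-1}\|\le n^2,\qquad|Z|\le n^{-20}.$$

Its probability tends to one as $n\to\infty$. For the middle condition, note that $\|\Gamma_v^{-1}\|_F^2$ is the sum of the inverse squares of the distances from each row to the span of the others. Each distance is the modulus of a standard normal variable, so all exceed $n^{-3/2}$ with probability at least $1-n^{-1/2}$.

Suppose that $\mathcal E$ holds. Then

$$|f-W|\le\delta,\qquad\text{where }\delta=n\sigma. \tag{8}$$

Every $x$ satisfies $|x|\le n^2|\Gamma^Tx|+2n^3|u|$. Hence the Hessian of $W+\sigma q$ is at least $\sigma n^{-9}I$. Its minimizer $x^\circ$ has $\Gamma^Tx^\circ=0$ and has $u$ equal to the minimizer of $q$, so $|x^\circ|\le2n^3$. Put

$$F(x)=W(x)/\sigma+q(u)-q^* .$$

Then $F(x)\ge\frac12n^{-9}|x-x^\circ|^2$ and $F(0)\le\frac12$, and

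$$|Z(x)|\le n^{-20}(1+|x|^2)\le n^{-4}\{1+F(x)\}.$$

Now $f/\sigma$ differs by a constant from $F+Z$, whose least value lies in $[-n^{-4},n^{-4}]$. It follows that $F(x^*)\le3n^{-4}$ and that $f$ satisfies (7). It also follows that

$$f(x)-f^*\le\sigma n^{-3}\quad\text{implies}\quad q(u)-q^*\le F(x)\le n^{-2}. \tag{9}$$

*The answers.* The algorithm keeps a list, initially empty, of orthonormal vectors $\rho_i\in\mathcal Q$ and of the exact numbers $y_i=\rho_i\cdot f$. A measurement $\ell$ in their span is answered exactly from the list.

Any other measurement is scaled so that its component $\rho$ orthogonal to the span has unit length. Then $\ell\cdot f=a+\rho\cdot f$, where $a$ is determined by $\ell$ and the list. The algorithm calculates $X=a+\rho\cdot W$, and acts in one of two ways.

(a) If $X$ rounds to a symbol $\alpha$ with $\frac14\omega|\alpha|\ge\delta$, it answers $\alpha$. In this case $[X-\delta,X+\delta]\subset I_\alpha$, so the answer is admissible on $\mathcal E$, by (8).

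(b) Otherwise $|X|\le5\delta/\omega$. It calculates $\ell\cdot f$ from three values of $q$, answers exactly, and adds $\rho$ and $y=\rho\cdot f$ to the list.

If case (b) occurs $r_0$ times, the algorithm gives up and returns zero. If not, it returns the first $m$ components of the method's output. It uses at most $3r_0+1<m^2/4096$ values of $q$. By (9), it contradicts (D) for large $n$, provided that the probability of giving up on $\mathcal E$ tends to zero uniformly in $q$.

*The probability of giving up.* Fix $q$ and the seed of the method. The *record* $\tau$ of a run states which case occurs at each measurement, with the symbol in case (a) and the number $y$ in case (b). The record so far determines the next $\ell$, $\rho$ and $a$. On $\mathcal E$, each new $y$ lies in the interval

$$|y+a|\le6\delta/\omega. \tag{10}$$

Given $\Gamma$, the record so far depends on $Z$ only through the numbers $\rho_i\cdot Z$. As $\rho$ is orthogonal to the $\rho_i$, the new $y$ is conditionally normal with standard deviation $\sigma n^{-22}$. On the interval (10), its density is therefore at most $M=12n^{23}/\omega$ times the uniform density.

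Define a measure $\nu$ on records one step at a time. A measurement in the span has a single continuation, of mass one. For any other measurement each symbol has mass one, and case (b) carries the uniform probability measure on (10). The measure $\nu$ does not depend on $\Gamma$. On records that satisfy (10) and end by giving up, the conditional law of $\tau$ given $\Gamma$ is at most $M^{r_0}\nu$.

Let $Q(\tau)$ be the fraction of the ball $|V|\le2n^2$ in $\mathcal Q$ on which $a+\rho\cdot V\in I_\alpha$ for every step of type (a) in $\tau$. This set is convex, and steps of other types leave it unchanged. Lemma 2 and induction on the number of steps give

$$\int Q(\tau)^\theta\,d\nu\le\Big(1+\frac{C_0}{\theta\omega}\Big)^T. \tag{11}$$

If the algorithm gives up on $\mathcal E$, two things are true. First, the convex set contains the ball of radius $\delta$ about $W$, so

$$Q(\tau)\ge\{\delta/(2n^2)\}^{n^2}\ge\delta^{2n^2}.$$

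Second, if $P$ projects on the span of the list, (8) gives

$$\Big|P\Big(W-\sum_iy_i\rho_i\Big)\Big|\le\delta .$$

For each fixed record, Lemma 3 bounds the probability of the second condition by $\delta^{c_1n^2}$. By Fubini's theorem and (11), the probability of giving up on $\mathcal E$ is at most

$$M^{r_0}\delta^{c_1n^2}\,\nu\{Q\ge\delta^{2n^2}\}\le M^{r_0}\,\delta^{(c_1-2\theta)n^2}\Big(1+\frac{C_0}{\theta\omega}\Big)^T .$$

Take $\theta=c_1/4$. If $C_1$ is large enough, the first factor on the right is at most $\delta^{-c_1n^2/8}$. If $c$ is small enough, the same is true of the last factor. The probability is then at most $\delta^{c_1n^2/4}$, which completes the contradiction. ∎

*Proof of Theorem 4.* It is enough to obtain each of the three terms separately. The term in $\varepsilon$ is Theorem 3 with $\sigma=1$. The term $n^2$ follows from (D) with $m=n$ and $\mu=n^{-2}$, because three exact values give an exact search.

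For the remaining term put $\omega=\eta/3$, $C_2=C_1+26$ and $C=2C_2$. If $\kappa<(n/\omega)^{C_2}$, then $\kappa\ge n^C$ implies $\sqrt\kappa<\omega^{-C_2}$. The term is then $O(n^2)$, and there is nothing more to prove.

Otherwise put $\sigma=2n^{12}/\kappa$. Then $\sigma\le(\omega/n)^{C_1}$ and $\log(1/\sigma)\ge\frac12\log\kappa$. The functions (7) have condition number at most $\kappa$, and for them (2) implies $f(x)-f^*\le\sigma n^{-3}$. Lemma 4 gives the result. ∎

## 8. Discussion

In the range of Theorem 4, the results determine how accurate the searches must be for the count in Powell's theorem to survive. A total of $O(n^2)$ searches is sufficient if and only if $\log(1/\eta)$ is at least of order $\log\kappa+n^{-1}\log(1/\varepsilon)$. With a fixed tolerance, such as 3%, the number needed is of order $n^2\log\kappa+n\log(1/\varepsilon)$. Theorems 1 and 3 support Powell's choice of the determinant as a measure of a set of directions: at a fixed tolerance, halving it adds to the worst-case cost an amount of the same order as halving $\varepsilon$.

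Lemma 4 also applies to methods that only compare function values, because a measurement with $\omega=\frac12$ reveals the sign of $f(p)-f(p')$. Consider convex quadratics with $A\preceq LI$ and $|x^*|\le R$, and require $f(x)-f^*\le LR^2/K$. Rescale so that $L=2n^2$ and $R=3n^3$, and put $\sigma=18n^{11}/K$. The lemma shows that at least $c\,n^2\log K$ comparisons are needed, if $n\ge n_0$ and $K$ exceeds a fixed power of $n$. In this range the bounds given by Richtárik and Mahran (2026) for smooth convex functions are of orders $n^2$ and $n^2\log^2K$, so one of the two logarithms is now known to be necessary.

The results have limitations. They concern quadratics only, the constants have not been optimized, and Theorem 4 does not cover moderate condition numbers. Both procedures are given a bound $\kappa$, although a crude bound does not affect (3). Lemma 1 may use very distant lines, which is legitimate under (1) but would be unwise in a program. If slopes and curvatures are available directly to 1%, the first procedure needs neither Lemma 1 nor $\kappa$. No numerical trials have been made.

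## References

BRENT, R. P. (1973). *Algorithms for Minimization without Derivatives*, Prentice-Hall.

BYRD, R. H., and NOCEDAL, J. (1989). "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, Vol. 26, p. 727.

COOPE, I. D., and PRICE, C. J. (2000). "A direct search conjugate directions algorithm for unconstrained minimization," *ANZIAM J.*, Vol. 42(E), p. C478.

DORN, Y., DVINSKIKH, D., LOGINOV, T., OSMANOV, O., SHESTAKOV, A., TUPITSA, N., and GASNIKOV, A. (2026). "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

ESSEEN, C. G. (1966). "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, Vol. 5, p. 210.

FUKAYA, T., KANNAN, R., NAKATSUKASA, Y., YAMAMOTO, Y., and YANAGISAWA, Y. (2020). "Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices," *SIAM J. Sci. Comput.*, Vol. 42, p. A477.

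JIANG, R., JIN, Q., and MOKHTARI, A. (2023). "Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence," *Proc. 36th Conference on Learning Theory*.

LOVÁSZ, L., and VEMPALA, S. (2007). "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, Vol. 30, p. 307.

NAZARETH, L. (1976). "Generation of conjugate directions for unconstrained minimization without derivatives," *Math. Comp.*, Vol. 30, p. 115.

POWELL, M. J. D. (1964). "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *The Computer Journal*, Vol. 7, p. 155.

RICHTÁRIK, P., and MAHRAN, A. (2026). "Near-optimal smooth convex optimization with a comparison oracle," arXiv:2611.29533.

SHOR, N. Z. (1970). "Utilization of the operation of space dilatation in the minimization of convex functions," *Cybernetics*, Vol. 6, p. 7.

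SMITH, C. S. (1962). "The automatic computation of maximum likelihood estimates," N.C.B. Scientific Dept., Report S.C. 846/MR/40.

STICH, S. U., MÜLLER, C. L., and GÄRTNER, B. (2013). "Optimization of convex functions with random pursuit," *SIAM J. Optim.*, Vol. 23, p. 1284.

STICH, S. U., MÜLLER, C. L., and GÄRTNER, B. (2016). "Variable metric random pursuit," *Math. Programming*, Vol. 156, p. 549.

ZANGWILL, W. I. (1967). "Minimizing a function without calculating derivatives," *The Computer Journal*, Vol. 10, p. 293.
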